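# How Far Can the Mean Shift Filter Reach?

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean shift filter of Comaniciu and Meer runs a spherical uniform window, with a spatial radius of $h$ pixels, to convergence in the joint spatial-range domain. On every image the window travels $O(h^6)$ pixels and changes its spatial position $O(h^{10})$ times. Our main result is that both exponents are optimal for multispectral images with unrestricted real values. We construct images with $h^{o(1)}$ bands on which one window makes $h^{10-o(1)}$ spatial moves and stops $h^{6-o(1)}$ pixels from its start. The filtered value at the start depends substantially on the pixels at that distance. For real valued gray level images we obtain a distance of order $h^3$, and the exact exponent remains open.

## 1 Introduction

A smoothing filter is expected to be local: its output at a pixel should be determined by a neighborhood of known size. For a convolution this neighborhood is the window. For a filter whose window moves until it converges, it is not clear that such a neighborhood exists.

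The mean shift procedure is due to Fukunaga and Hostetler [4]. Comaniciu and Meer [3] made it into an image filter, proved that the density estimate increases along every path, and observed about three iterations per pixel on a test image. Huang, Fu and Sidiropoulos [7] bounded the number of iterations in terms of the smallest distance between two window means, a quantity that depends on the data. Michel, Youssefi and Grizonnet [8] modified mean shift segmentation so that it can be computed exactly, tile by tile. When the number of iterations is capped, the cap times the window radius is a sufficient tile margin for the filter. We know of no earlier determination of the margin needed when the filter is run to convergence.

In this paper we show that, over all real valued multispectral images, this margin is $h^{6+o(1)}$. The upper bound follows quickly from the convergence inequality of [3], because the spatial coordinates of the window are fractions with denominators $O(h^2)$. The argument looks wasteful, since it is tight only if the window can keep advancing by about $h^{-4}$ pixels per iteration. We construct images on which it does.

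Section 2 fixes the notation, and Section 3 gives the upper bounds. Gray level images are treated in Section 4. The main theorem is stated in Section 5, together with its tools, and is proven in Section 6.

## 2 Mean Shift on the Lattice

An image assigns a vector of $\mathbb R^r$ to each point of a finite rectangle of $\mathbb Z^2$. Let $\sigma_s,\sigma_r$ be the two resolution parameters of [3]. We put $h=\sigma_s\ge1$ and multiply the values by $\sigma_s/\sigma_r$. The pixels become points $\mathbf x_i\in\mathbb Z^2\times\mathbb R^r$, and the window is the open ball of radius $h$. A path starts at a pixel $\mathbf y_1$ and continues by

$$\mathbf y_{k+1}=\frac1{n_k}\sum_{\|\mathbf x_i-\mathbf y_k\|<h}\mathbf x_i, \tag{1}$$

where $n_k$ is the number of terms. Let $\mathcal F(\mathbf y)=\sum_i(h^2-\|\mathbf x_i-\mathbf y\|^2)_+$. Relation (13) of [3] reads

$$\mathcal F(\mathbf y_{k+1})-\mathcal F(\mathbf y_k)\ge n_k\|\mathbf y_{k+1}-\mathbf y_k\|^2. \tag{2}$$

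There are finitely many window means, so the path stops. The *output* is the range part of its last point. The *drift* is the spatial distance between its first and last points. A *move* is an iteration that changes the spatial part.

We write $[\cdot]$ for the indicator of a statement and $x_\pm=\max(\pm x,0)$.

## 3 Locality

**Theorem 1** *On every image, every path has spatial length at most $h^2(2h+1)^4$ and at most $h^2(2h+1)^8$ moves. Hence the output at a pixel is determined by the pixels within distance $h^2(2h+1)^4+h$. Moreover,*

$$\sum_k\|\mathbf y_{k+1}-\mathbf y_k\|^2\le 2h^2\log_2(2h+1). \tag{3}$$

**Proof** We use the smallest-step argument of [7]. A window contains at most $\bar n=(2h+1)^2$ pixels, and $h^2\le\mathcal F(\mathbf y_k)\le n_kh^2\le \bar nh^2$. The spatial part of $\mathbf y_k$ lies in $n_{k-1}^{-1}\mathbb Z^2$, where $n_0=1$. A move at step $k$ therefore has length $\ell\ge1/(n_kn_{k-1})$. By (2) it increases $\mathcal F$ by at least $n_k\ell^2\ge\ell/\bar n\ge\bar n^{-3}$. Summing gives the first two bounds.

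For (3), put $x=\|\mathbf y_{k+1}-\mathbf y_k\|^2/h^2\le1$. Then (2) gives $\mathcal F(\mathbf y_{k+1})/\mathcal F(\mathbf y_k)\ge1+x\ge2^x$, and we multiply over $k$. ∎

## 4 Gray Level Images

**Theorem 2** *There is $c>0$ such that, for all large $h$, some real valued gray level image has a path with drift at least $ch^3$.*

**Proof** Let $\Phi$ be the distribution function of the density $(1-|x|)_+$. For a large constant $C$ put

$$\kappa=C/h^2,\quad m=\lfloor h/4\rfloor,\quad X=\lfloor h/(4\kappa)\rfloor,\quad R(a)=h/4+\kappa a.$$

For $0\le a\le X$ and $1\le j\le m$ let $r_{aj}=R(a)+\Phi^{-1}((j-\frac12)/m)$. Give the pixels $(a,\pm j)$ the values $\pm(h^2-j^2-r_{aj}^2)^{1/2}$. The starting pixel $(0,0)$ has value $0$, and all other pixels have value $h$.

By symmetry the path stays on the line $\{(t,0,0)\}$, with $0\le t\le X$. The pair $(a,\pm j)$ is in the window exactly when $|a-t|<r_{aj}$.

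Fix $0\le t\le X-h$ and write $R=R(t)$. Column $a\in[0,X]$ contributes $m\Phi(R-|a-t-\kappa R|)$ pairs, exactly so unless $\bigl||a-t|-R\bigr|\le2$. In these at most ten columns, the argument of $\Phi$ differs from $R(a)-|a-t|$ by at most $2\kappa$, so the count has error at most $2$.

The integer translates of $(1-|x|)_+$ reproduce linear functions. Hence

$$\sum_{a\in\mathbb Z}\Phi(R-|a-t-\kappa R|)(a-t)=\int_{t+\kappa R-R}^{t+\kappa R+R}(y-t)\,dy=2\kappa R^2 .$$

Omitting the columns $a<0$ only increases this sum. The sum of $a-t$ over the pixels in the window is therefore at least $4m\kappa R^2-41h$, which is positive for large $C$. The path cannot stop at any $t\le X-h$. ∎

## 5 Multispectral Images

**Theorem 3** *As the integer $h$ tends to infinity, there are real valued images with $h^{o(1)}$ bands having a path with drift $h^{6-o(1)}$ and with $h^{10-o(1)}$ moves. The output of this path can be changed by at least $h/5$, that is by $\sigma_r/5$ in the original units, by altering only pixels at distance $h^{6-o(1)}$ from its start.*

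We prescribe the path and solve for the image. The sum of $h^2-\|\mathbf x_i-\mathbf y\|^2$ over the pixels of one window is a quadratic function of $\mathbf y$, centered at the mean of that window. Evaluating these quadratics at all points of the path gives a matrix. We build a short nonnegative factorization of its slack, and the factors tell us which pixels to use.

### 5.1 Weighted Points

A *bead* has a center $X\in\mathbb Z\times\mathbb R^d$, a positive integer mass, and a real parameter $\rho\le h^2/2$. The first coordinate of $X$ is its *site*. Its *depth* at $y$ is $\rho-\|X-y\|^2$, and it is *captured* when the depth is positive.

A finite system of beads also has one *seed*, with site $0$, mass $1/2$ and $\rho=h^2$. The bead path starts at the center of the seed and moves repeatedly to the center of mass of what is captured.

**Lemma 1** *Let $h$ be large, and suppose that every interval of sites of length $2h$ carries mass at most $h^2/20$. Then, on some image with $d+2$ bands, the bead path is mapped to a mean shift path by the isometry*

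$$I(t,v)=(t/2,\,0;\ \sqrt3\,t/2,\,v,\,0).$$

**Proof** The seed becomes the pixel $(0,0)$. Each unit of mass of a bead with site $a$ becomes a pair of pixels

$$I(X)\pm(j,\,i;\,-j/\sqrt3,\,0,\,g),\qquad j\in a/2+\mathbb Z,\quad i\in\mathbb Z,\quad |j|\le h/4,\quad 1\le i\le h/4 .$$

We choose $g$ so that the offset has squared norm $h^2-\rho$. The offset is orthogonal to the range of $I$. Thus each of the two pixels lies in the window at $I(y)$ exactly when the bead is captured at $y$.

A bead has $(1+o(1))h^2/8$ disjoint candidate pairs of lattice points, and at most $h^2/10$ of them are blocked by other pairs. The pairs can therefore be chosen greedily. Unused pixels get the value $(0,\dots,0,h)$ and never enter the window. ∎

### 5.2 Scales and Simple Functions

Fix $0<\varepsilon<10^{-3}$ and put

$$\eta=1/\lceil h^\varepsilon\rceil,\quad w=\lfloor\eta^3h\rfloor,\quad W=\lfloor\eta w\rfloor,\quad N=100\lceil\eta^5h^2\rceil,\quad Q=\eta^2N,\quad D=\lceil\log^2h\rceil .$$

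The letter $s$ denotes a factor of size $h^{o(1)}$ that may change from line to line. A quantity is *negligible* if it is smaller than every fixed power of $1/h$. These estimates are for fixed $\varepsilon$ and are uniform over the families of functions below.

Time is an integer $0\le k\le h^{20}$. A rational valued function of time is *simple* if its numerator and denominator have at most $s$ bits, each computed from the bits of $k$ by a Boolean formula of fan-in two and depth $o(\log h)$. Such a formula has at most $s$ nodes.

Division of $n$-bit integers, and sums and products of $n$ such integers, have circuits of depth $O(\log n)$ [1]. Simplicity is therefore preserved by a bounded number of rounds of the following operations:

- arithmetic, comparison, rounding, and shifting of time;
- sums and maxima of at most $s$ functions;
- lookup in a table with at most $s$ entries.

### 5.3 The Spatial Path

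Let $T_1$ be the least power of two with $T_1\ge h^9$. Let $2^{\nu(k)}$ be the largest power of two dividing $k$.

**Lemma 2** *There are a simple nondecreasing sequence $t_k$, with $t_0=t_1=0$ and $t_{k+T_1}=t_k+1$, and simple integers $n_k\in[N,N+Q]$, such that $n_kt_k\in\mathbb Z$ and*

$$(t_k-t_{k-1})^2\le\delta^2\,2^{\nu(k)},\qquad\text{where}\quad h^{-14}\le\delta^2\le s/(Q^2T_1). \tag{4}$$

**Proof** Let $b=\lceil\log h\rceil$ and $K=\lfloor\log_bQ\rfloor$. The fractions with denominator at most $b$ cut $[0,1]$ into gaps. Neighboring fractions with denominators $q\le q'$ satisfy $q+q'>b$, and their gap has length $1/(qq')\le2/(bq)$. The sum $Z\le1$ of the squared lengths is therefore $O(b^{-2}\log b)$. Consequently $(64Z)^K\le sQ^{-2}$.

We use an order preserving code, as in [5]. Divide $[0,1)$ into consecutive intervals, one of length $\ell^2/Z$ for each gap of length $\ell$. In each, choose a dyadic interval with at least a quarter of its length, and label it by the gap. Cut the rest of $[0,1)$ into dyadic intervals of the smallest length used. Label these by the degenerate gaps $[\phi,\phi]$ that fit the order.

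Substituting this partition into itself to depth $K$ gives dyadic *cells*, each with a word of $K$ labels. Every cell has length at least $(4b^4)^{-K}\ge2/T_1$.

Let a nonnegative column $(x,y)^T$ represent the fraction $y/(x+y)$. Represent each label by the integer matrix whose two columns represent its endpoints and have sums in $(b/2,b]$. For a label of length $\ell$ the determinant lies in $[0,b^2\ell]$.

The product of the matrices of a word represents an interval. By induction on $K$, the intervals of successive cells are consecutive and fill $[0,1]$. The column sums of a product lie in $((b/2)^K,b^K]$. So for a cell of length $\Lambda$, with labels of lengths $\ell_1,\dots,\ell_K$, the interval has squared length at most

$$16^K\ell_1^2\cdots\ell_K^2\le(64Z)^K\Lambda .$$

For $k<T_1$ let $t_k$ be the left endpoint of the interval of the cell containing $k/T_1$. Let $n_k$ be the least multiple of the first column sum that is at least $N$. Extend by $t_{k+T_1}=t_k+1$ and $n_{k+T_1}=n_k$. The interval of a cell is crossed when $k/T_1$ reaches the right end of the cell, and then $2^{\nu(k)}\ge T_1\Lambda$. This gives (4) with $\delta^2=\max((64Z)^K/T_1,h^{-14})$.

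To compute the word from $k$, look up the codeword starting at every bit position and apply pointer doubling. Then multiply the matrices in a balanced tree. The depth is $O((\log\log h)^2)$. ∎

### 5.4 The Clock

The steps of $t_k$ are very uneven. We define an allowance $g_k$ that covers them, and range coordinates that move at about this speed.

Let $M$ be the least power of four with $M\ge\log h$. Let $\lambda_0$ be the least power of two with $\lambda_0\ge\sqrt M\delta/\eta$, and put $\lambda_j=\lambda_0(16\sqrt M)^j$. Let $J$ be the largest index with $\lambda_J\le\eta^2w$, and set

$$\lambda=\lambda_J,\qquad T=M^{J+1}-1,\qquad L=\log_2(T+1).$$

Then $\lambda\ge\eta^2w/s$ and $256^J\le s$. Hence $T\le h^{17}$ and

$$(T+1)/T_1\ge\eta^6w^2Q^2/s\ge h^{6-26\varepsilon-o(1)}. \tag{5}$$

Define

$$d_j(k)=(4/5)^{\min(\operatorname{dist}(k,M^j\mathbb Z),\,D)},\qquad g_k=\max_{0\le j\le J}\lambda_jd_j(k).$$

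We have $\lambda_0\le g_k\le\lambda$ and $4/5\le g_k/g_{k-1}\le5/4$. For $1\le k\le T$ we also have $g_k^2\ge\lambda_0^22^{\nu(k)}/M$, so

$$t_k-t_{k-1}\le\eta g_k. \tag{6}$$

A simple function $f$ is *$\alpha$-slow* if $|f(k)|\le s\alpha w$ and $|f(k)-f(k-1)|\le s\alpha g_k$ up to time $T$. A simple function with $|f(k)|\le s\alpha g_k$ is $\alpha$-slow. The product of an $\alpha$-slow and an $\alpha'$-slow function is $\alpha\alpha'w$-slow.

A matrix $F(l,k)$, $1\le l,k\le T$, is *$\alpha$-positive* if, up to a negligible error, it is a sum of at most $s$ terms $A(l)B(k)$. Here each $A$ must be simple with values in $[0,1]$, and each *right factor* $B$ must be nonnegative and $\alpha$-slow. We often use the following rule.

**(R)** A nonnegative matrix with $\alpha$-slow rows is $\alpha$-positive if the indices $l$ fall into at most $s$ classes with simple indicators, and rows in the same class differ negligibly.

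Indeed, take for $A$ the indicator of a class and for $B$ one of its rows.

Let $H_e(l,k)$ indicate that $l$ and $k$ differ in bit $e$, and let $H=\sum_{e<L}H_e$.

**Lemma 3** *There are a vector $x(k)$ of $J+1$ functions, each $1$-slow, and a function $c(k)$ with the following properties. The function $E_0(k)=c(k)-\|x(k)-x(k-1)\|^2$ is $w$-slow and satisfies $10^{-4}\lambda^2=E_0(1)\le E_0(k)\le s\lambda^2$. If*

$$K_0(l,k)=\|x(l)-x(k-1)\|^2+E_0(k)-c(l),$$

*then $K_0-g_k^2H/(8L^2)$ is $w$-positive, and is at least $\lambda^2/50$ when $l=1$ and $k\ge2$.*

**Proof** Fix $j$, and call the intervals $[aM^{j+1},(a+1)M^{j+1})$ laps. Put $\theta_j(-1)=0$, and $\theta_j(k)-\theta_j(k-1)=(-1)^ad_j(k)$ for $k$ in lap $a$. Let $c_j(k)$ be the sum of $2d_j(i)^2$ from the beginning of the lap through $k$. These functions are simple, being given by geometric and arithmetic sums. They have period $2M^{j+1}$ and satisfy $0\le\theta_j\le10M$ and $0\le c_j\le20M$. Set

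$$F_j(l,k)=(\theta_j(l)-\theta_j(k-1))^2-d_j(k)^2+c_j(k)-c_j(l)\ge-21M .$$

Let $\Delta_j$ indicate that $l$ and $k$ differ in digit $j$ to the base $M$. Let $\Gamma_j=[l\not\equiv k \bmod M^j]$.

Suppose $\Delta_{j+1}=0$. By periodicity we may move $l$ into the lap of $k$. Let $\xi$ be the sum of $d_j(i)$ over $\min(l,k)<i\le\max(l,k)$. With $i$ in the same range,

$$F_j=\xi^2\pm2\sum_i d_j(i)\,(d_j(k)-d_j(i)).$$

Since $|d_j(i)-d_j(i-1)|\le d_j(i)/4$, we have $|d_j(k)-d_j(i)|\le\xi/4$. Hence $F_j\ge\xi^2/2$. Also $\xi\ge\Delta_j$ and $\xi\ge\frac45d_j(k)\Gamma_j$. It follows that

$$R_j=F_j-\tfrac14\Delta_j-\tfrac18d_j(k)^2\Gamma_j+32M\Delta_{j+1}$$

is at least $\xi^2/20$ when $\Delta_{j+1}=0$, and is nonnegative in all cases. In particular $R_J(1,k)\ge(4/5)^4/20\ge1/50$ for $k\ge2$.

The rows of $R_j$ have size $O(M^2)$ and increments $O(M)d_j(k)$. Up to a negligible error, a row is determined by digits $j$ and $j+1$ of $l$ and by $l \bmod M^j$, where all residues farther than $D$ from zero form one class. So $\lambda_j^2R_j$ is $w$-positive by (R).

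Take $x_j=\lambda_j\theta_j$ and $c=\sum_j\lambda_j^2c_j+\text{const}$. Since $32M\lambda_j^2=\lambda_{j+1}^2/8$ and $\Delta_{J+1}=0$,

$$K_0=\sum_j\lambda_j^2R_j+\tfrac18\lambda_0^2\Delta_0+\tfrac18\sum_j\lambda_j^2\bigl(\Delta_j+d_j(k)^2\Gamma_j\bigr). \tag{7}$$

Let bit $e$ belong to digit $i$. Then $\lambda_j^2d_j(k)^2H_e$ is at most $\lambda_j^2d_j(k)^2\Gamma_j$ if $i<j$, and at most $\lambda_i^2\Delta_i$ if $i\ge j$. In both cases the difference is $w$-positive by (R). So is $(\sum_j\lambda_j^2d_j(k)^2-g_k^2)H_e$. There are at most $L^2$ pairs $(j,e)$, so the last term of (7) remains nonnegative and $w$-positive after subtracting $g_k^2H/(8L^2)$.

Finally, choose the constant so that $E_0(1)=10^{-4}\lambda^2$. From $K_0(k-1,k)\ge0$ we get $E_0(k)\ge c(k-1)\ge E_0(k-1)$. The remaining bounds on $E_0$ hold because $c_j\le20M$ and $c_j$ is reset only when $d_j=1$. ∎

### 5.5 Nonnegative Factorizations

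The spare term $g_k^2H/(8L^2)$ will pay for all the other coordinates.

**Lemma 4** *Let $F$ and $\beta$ be simple, with $0\le F\le1$ and $0\le\beta(k)\le s\alpha^2g_k^2$. Then $\beta(k)(F(l)-F(k))+\kappa g_k^2H$ is $\alpha^2w$-positive for some $0\le\kappa\le s\alpha^2$.*

**Proof** Expanding $F$ to $D$ binary places, we may assume that it is Boolean. For a node $S$ of its formula put $\hat S=|S(l)-S(k)|$. Let $S_1,S_2$ be the children of an inner node $S$. Then

$$F(l)-F(k)+\sum_{\text{leaves}}\hat S=\bigl(F(l)-F(k)+\hat F\bigr)+\sum_{\text{inner nodes}}\bigl(\hat S_1+\hat S_2-\hat S\bigr).$$

Each bracket is nonnegative and depends on $l$ through at most two Boolean values. Multiply by $\beta(k)$ and apply (R).

If bit $e$ occurs at $m_e\le s$ leaves, it remains to add the matrices $(\kappa g_k^2-m_e\beta(k))H_e$. For a suitable $\kappa\le s\alpha^2$ they are nonnegative, and (R) applies again. ∎

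**Lemma 5** *Let $f$ be $\alpha$-slow with $\alpha\le1$, and let $u$ be simple with values in $[0,2]$. Put*

$$G_{u,f}(l,k)=u(l)(f(l)-f(k-1))^2-u(k)(f(k)-f(k-1))^2 .$$

*Then $G_{u,f}+\kappa g_k^2H$ is $\alpha^2w$-positive for some $0\le\kappa\le s\alpha^2$.*

**Proof** Absorb the factor $s$ into $\alpha$, and take a power of two $\ell\in[\alpha w,2\alpha w]$. We fold repeatedly, as in [2, 6]:

$$f_0=f,\qquad f_{j+1}=|f_j|-2^{-j-1}\ell.$$

Then $|f_j|\le2^{-j}\ell$. For $j\ge1$, $f_j$ is a triangular wave of slope $\pm1$ in $f$, so $f_0,\dots,f_D$ are simple and $\alpha$-slow.

Apply the identity $(x-y)^2-(|x|-|y|)^2=4(x_+y_-+x_-y_+)$ at each fold. Up to a negligible error, $G_{u,f}$ becomes a sum of $2D$ terms $(A(l)-A(k))B(k)$, where

$$A(l)=4u(l)f_j(l)_\pm\le16\alpha w,\qquad B(k)=f_j(k-1)_\mp .$$

If $A(k)B(k)>0$, then $f_j$ changes sign at step $k$. In that case $A(k)\le8\alpha g_k$ and $B(k)\le\alpha g_k$.

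For each power of two $\theta$ put $B_\theta(k)=B(k)[A(k)>0][\theta/2<8\alpha g_k\le\theta]$. Only $O(\log h)$ of these functions are nonzero. Each is bounded by $\alpha g_k$, so they and $B_0=B-\sum_\theta B_\theta\ge0$ are $\alpha$-slow. With $F_\theta=\min(A/\theta,1)$,

$$(A(l)-A(k))B(k)=A(l)B_0(k)+\sum_\theta(A(l)-\theta)_+B_\theta(k)+\sum_\theta\theta B_\theta(k)\bigl(F_\theta(l)-F_\theta(k)\bigr).$$

The first two parts are $\alpha^2w$-positive. Lemma 4 applies to the third, because $\theta B_\theta(k)\le16\alpha^2g_k^2$. ∎

## 6 Construction of the Image

We now prove Theorem 3.

### 6.1 Spatial Part

The beads will repeat with period $P=20W$. A *type* $i$ has a site $a_i$ modulo $P$, a mass $\mu_i$, and a pattern $z_i(k)\in\{0,1\}$, $1\le k\le T$. It is *on* at time $k$ if $z_i(k)=1$. The types that are on at time $k$ are meant to produce the $k$-th point of the path.

The indices $p,q$ are taken modulo 20. Put $p_k=\lfloor t_k/W\rfloor \bmod 20$ and

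$$\chi_q(k)=\bigl(W-\operatorname{dist}(t_k-qW,P\mathbb Z)\bigr)_+,\qquad \pi_q(k)=\frac{\chi_q(k-1)^2}{\sum_{q'}\chi_{q'}(k-1)^2}.$$

The denominator is at least $W^2/2$. By (6), $\chi_q$ is $\eta$-slow, $\pi_q$ is $w^{-1}$-slow, and the steps of $t_k$ are $o(W)$. There are four kinds of types.

1. *Reservoirs.* Reservoir $q$ has site $qW$, mass $N/100$, and pattern $z_q(k)=[\chi_q(k-1)+\chi_q(k)>0]$. At most three are on at a time.
2. *Signals.* A signal is a Boolean function $S$ of time. It has a type $(p,\iota)$ for every $p$ and every $\iota\in\{0,1\}$, with site $pW$, mass $\mu=\lceil\eta N\rceil$, and pattern $[p_k=p][S(k)=\iota]$. The *input* signals are the functions $[p_{k+1}=p]$ and the lowest $L$ bits of $k+j$, for $1\le j\le L$. At most $s$ further signals, the *gates*, are chosen in Section 6.2.
3. *Padding.* For each $p$ there is a type with site $pW$ and pattern $[p_k=p]$. Its mass is $N/100$ minus $\mu$ times the number of signals.
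4. *Ballast.* For each $p$, and each of the sites $(p-3)W$, $(p-3)W+1$, $(p+4)W$, there is one type of every mass $2^j\le2N$. They are off unless $p_k=p$. When $p_k=p$, they represent in binary the masses $m_0,m_1,m_2$ at these three sites.

To define $m_0,m_1,m_2$, represent each site by its copy $a_i(k)$ nearest to $t_k$, and measure from $(\lfloor t_k/W\rfloor-3)W$. Then $t_k$ lies in $[3W,4W)$. The other types that are on have total mass at most $N/25$ and lie in $[0,6W]$. The moment missing from a mass $n_k$ centered at $t_k$ is thus an integer $Y\in[0,4n_kW]$.

Take $m_2=\lfloor Y/(7W)\rfloor\le4n_k/7$ and $m_1=Y-7Wm_2<7W$. Let $m_0\ge0$ complete the total mass to $n_k$. Then

$$\sum_i\mu_iz_i(k)=n_k,\qquad\sum_i\mu_iz_i(k)a_i(k)=n_kt_k, \tag{8}$$

and $|a_i(k)-t_{k-1}|\le5W$ for every type that is on.

Types that do not belong to gates are called *firm*. The firm patterns, and the total mass that is on at each site, are simple. Because of the padding, they do not depend on the choice of the gates.

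Let $\omega(t)=\operatorname{dist}(t,P\mathbb Z)^2$ and $\tau_p(t)=\operatorname{dist}(t-(p-5)W,P\mathbb Z)$. Then $\omega(t-a)\ge(\tau_p(t)-\tau_p(a))^2$, with equality when $t$ and $a$ lie in $[(p-5)W,(p+5)W]$ modulo $P$. On that interval $\tau_p$ has slope one. Therefore (8) gives

$$\sum_i\frac{\mu_i}Nz_i(l)\,\omega(t_{k-1}-a_i)=\frac{n_l}N\bigl(\tau_{p_l}(t_l)-\tau_{p_l}(t_{k-1})\bigr)^2+\Omega(l,k)+C_l . \tag{9}$$

Here and below $C_l$ denotes a quantity independent of $k$. The matrix $\Omega$ collects the differences $\omega(t_{k-1}-a)-(\tau_{p}(t_{k-1})-\tau_{p}(a))^2$, weighted by $[p_l=p]/N$ times the mass that is on at site $a$ at time $l$. It is $w$-positive and vanishes on the diagonal.

### 6.2 Range Part

**The path.** We construct a vector $v_k$, $0\le k\le T$, whose coordinates we call *features*. To *register* a function $B(k)$ is to add the feature $(\eta/w)B(k+1)$, where time $T+1$ is read as $T$. This makes $B(k)$ a linear function of $v_{k-1}$. If $B$ is $\alpha w$-slow, the feature is $\alpha\eta$-slow.

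We also keep a list of *pairs* $(u,f)$, to which Lemma 5 is applied. Features and pairs come in generations, and the functions $f$ of generation $j$ are $\eta^j$-slow. Generation 0 consists of the clock coordinates $x_j$ and has no pairs.

Let $\gamma=h^{-30}$. For each firm type apply Lemma 4 with $\alpha=\eta$, $F=1-z_i$ and $\beta=2\gamma(1-z_i)$. This is allowed because $\eta g_k\ge h^{-7}$. It factorizes $-2\gamma z_i(l)(1-z_i(k))+\kappa g_k^2H$.

The features of generation 1 are the $\chi_q$, the functions $h^{-15}z_i(k+1)$ for firm $i$, and those obtained by registering

- the right factors of the matrices just factorized, of $\Omega$, and of Lemma 3;
- the functions $x_j(k-1)^2$, $E_0(k)\pi_q(k)$, and $\omega(t_{k-1}-a)$ for every site $a$ in use;
- the products of $g_k^2$ with each bit of $k$ and with its complement.

Write $m(k)=n_k/N\in[1,1+\eta^2]$. The pairs of generation 1 are

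$$(m-1+z_q,\ \chi_q),\qquad\bigl((m-1)/\eta^2,\ \eta x_j\bigr),\qquad\bigl(m(k)[p_k=p],\ \tau_p(t_k)\bigr),$$

together with $(m,f)$ for every feature $f$ of generation 1 other than the $\chi_q$.

Given generation $j\ge1$, register the following $\eta^{2j}w$-slow functions:

- for each pair $(u,f)$, the right factors from Lemma 5 and the functions $\pi_q(k)u(k)(f(k)-f(k-1))^2$;
- for each feature $f$, the function $f(k-1)^2$.

The new features form generation $j+1$, and each is paired with $m$. We stop at generation $\lceil200/\varepsilon\rceil$, whose features receive no pairs. They are bounded by $h^{-198}$. The number of generations is constant, so there are at most $s$ features and pairs, all simple. The coefficients $\kappa$ used in Lemmas 4 and 5 sum to at most $s\eta^2<1/(8L^2)$.

**The slack.** Define

$$E(k)=E_0(k)-\sum_{\text{pairs}}u(k)(f(k)-f(k-1))^2=E_0(k)+o(\lambda^2). \tag{10}$$

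Then $0<E\le W^2/2$, so $E(k)\pi_q(k)\le\chi_q(k-1)^2$. Consider

$$\begin{aligned}\mathcal K(l,k)={}&K_0+\sum_{\text{pairs}}G_{u,f}+\Omega-2\gamma\sum_{i\text{ firm}}z_i(l)(1-z_i(k))\\&+\sum_q(1-z_q(l))\bigl(\chi_q(k-1)^2-E(k)\pi_q(k)\bigr).\end{aligned} \tag{11}$$

Distribute the spare term of Lemma 3 among the applications of Lemmas 4 and 5. A nonnegative multiple of $g_k^2H$ is left, and its right factors were registered. Up to a negligible error we obtain

$$\mathcal K(l,k)=\sum_{e\le s}A_e(l)B_e(k). \tag{12}$$

Each $A_e$ is simple with values in $[0,1]$. Each $B_e(k)$ is nonnegative and is a linear function of $v_{k-1}$ with norm at most $sw/\eta$.

Every term of (11) vanishes for $l=k$. Hence every product $A_e(k)B_e(k)$ is negligible. Lemma 3 also gives $\mathcal K(1,k)\ge\lambda^2/50-o(1)$ for $k\ge2$.

**The gates.** Expand each $A_e$ in binary digits of weights $2^0,\dots,2^{-D}$. For each digit take a formula of NAND gates, of depth at least one and $o(\log h)$. A node at distance $j$ from the root defines a signal, whose value at time $k$ is the value of the node on the lowest $L$ bits of $k+j$.

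The leaves are input signals. The inner nodes are the gates, and different nodes count as different gates. A gate $S$ with children $S_1,S_2$ satisfies

$$S(k)=1-S_1(k-1)S_2(k-1).$$

**The depths.** We prescribe the depth $\psi_i(k)$ that type $i$ should have at the $(k-1)$-th point.

- For a firm type, $\psi_i(k)=(N/\mu_i)\gamma(2z_i(k)-1)$. For reservoir $q$ we add $100E(k)\pi_q(k)$.
- For the types $(p,1)$ of the root that computes the digit of weight $2^{-j}$ of $A_e$, $\psi_i(k)=-(N/\mu)2^{-j}B_e(k)$.
- For all other gate types, $\psi_i=0$.

A firm type has $\psi_i\ge\gamma/2$ when on and $\psi_i\le-\gamma/2$ when off. A gate type has $\psi_i\le0$, and $\psi_i$ is negligible when the type is on. By (12), up to a negligible error,

$$\sum_i\frac{\mu_i}Nz_i(l)\psi_i(k)=\gamma\sum_{i\text{ firm}}z_i(l)(2z_i(k)-1)+\sum_qz_q(l)E(k)\pi_q(k)-\mathcal K(l,k). \tag{13}$$

By (10), (11) and $\sum_q\pi_q=1$, the right side equals

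$$C_l-\|x(l)-x(k-1)\|^2-\sum_{\text{pairs}}u(l)(f(l)-f(k-1))^2-\sum_q(1-z_q(l))\chi_q(k-1)^2-\Omega(l,k).$$

Note that $\chi_q(l)=0$ when $z_q(l)=0$. So every feature before the last generation appears here with total weight $m(l)$. Adding (9) cancels $\Omega$ and the pairs involving $\tau_p$, and gives

$$\sum_i\mu_iz_i(l)\bigl(\psi_i(k)+\omega(t_{k-1}-a_i)\bigr)=C_l-n_l\|v_l-v_{k-1}\|^2+O(h^{-380}). \tag{14}$$

**The centers.** The functions $\psi_i(k)$ and $\omega(t_{k-1}-a_i)$ are affine in $v_{k-1}$. So is $\|v_{k-1}\|^2$, up to the squares of the last generation. All gradients have norm at most $sw/\eta^2=o(h)$. Thus there are $V_i$ and $\rho_i$, with $\|V_i\|=o(h)$ and $\rho_i=o(h^2)$, such that

$$\psi_i(k)+\omega(t_{k-1}-a_i)=\rho_i-\|V_i-v_{k-1}\|^2+O(h^{-390}). \tag{15}$$

Let $\bar v_l=n_l^{-1}\sum_i\mu_iz_i(l)V_i$. Comparing (14) and (15), we find

$$\langle\bar v_l-v_l,\ v_k-v_0\rangle=O(h^{-380}),\qquad0\le k<T .$$

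Consider the matrix with rows $v_k-v_0$, $0\le k<T$. Let $\Pi$ be the projection onto the span of its right singular vectors with singular value at least $h^{-150}$. For $1\le l<T$,

$$\|\Pi(\bar v_l-v_l)\|=O(\sqrt T\,h^{-230}),\qquad\|(1-\Pi)(v_l-v_0)\|\le h^{-150}.$$

Replace each $V_i$ by its projection onto the affine space $v_0+\operatorname{range}\Pi$, and decrease $\rho_i$ by the squared distance moved. This does not change $\rho_i-\|V_i-v\|^2$ for $v$ in that space. The new means, still called $\bar v_l$, lie in that space and satisfy $\|\bar v_l-v_l\|\le2h^{-150}$ for $l<T$. Put $\bar v_0=v_0$. Then (15) holds for the new centers, with $\bar v_{k-1}$ in place of $v_{k-1}$ and with error $O(h^{-149})$.

### 6.3 Breaking the Ties

A gate type that is on has depth almost zero. We decide these cases with one more coordinate $\mathbf e_S$ for each signal $S$.

For a gate at distance $j$ from its root put $\beta_S=100^jh^{-50}$. For an input, let $\beta_S$ be the largest of these values times 200 times the number of gates. All $\beta_S$ lie in $[h^{-50},sh^{-50}]$.

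Let $i=(p,\iota)$ be a type of a gate $S$ with children $S_1,S_2$, and let $S_3$ be the input $[p_{k+1}=p]$. Then $z_i(k)=1$ exactly when $\sum_jc_jS_j(k-1)>\theta_i$, where

$$(c_1,c_2,c_3;\theta_i)=\begin{cases}(1,1,1;\ 5/2),&\iota=0,\\(-1,-1,2;\ 1/2),&\iota=1.\end{cases}$$

Give this type the additional coordinates

$$Y_i=\iota\beta_S\mathbf e_S+100\beta_S^2\sum_{j=1}^3\frac{c_j}{\beta_{S_j}}\mathbf e_{S_j}.$$

For the types of an input put $Y_i=\iota\beta_S\mathbf e_S$, and for all remaining types put $Y_i=0$. Add $\|Y_i\|^2$ to every $\rho_i$. For gate types also subtract $200(\mu/N)\beta_S^2\theta_i$.

The mean of the new coordinates at time $l$ is $(\mu/n_l)U_l$, where $U_l=\sum_iz_i(l)Y_i$. Exactly one type of each signal is on, and a gate has at most one parent. Therefore

$$|\langle U_l,\mathbf e_S\rangle/\beta_S-S(l)|\le0.01$$

for every signal $S$. The squared norm of the mean is at most $s\eta^2h^{-100}$.

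Consequently, at the mean of time $k-1\ge1$, the new coordinates change the depth of a gate type by

$$200(\mu/N)\beta_S^2\Bigl(\sum_jc_jS_j(k-1)-\theta_i+\epsilon\Bigr),\qquad|\epsilon|\le0.1 .$$

This is at least $h^{-101}$ if $z_i(k)=1$, and at most $-h^{-101}$ otherwise. For every type the change is at most $h^{-99}$ in absolute value, both at these means and at the origin of the new coordinates.

For each type $i$ and each integer $a\equiv a_i \pmod P$ in $[-P,t_T+P]$, place a bead with center $(a,V_i,Y_i)$, mass $\mu_i$ and parameter $\rho_i=o(h^2)$. One period has mass $O(N)$. An interval of sites of length $2h$ thus has mass $O(Nh/W)=o(h^2)$. Put

$$y_0=(0,v_0,0),\qquad y_l=\bigl(t_l,\ \bar v_l,\ (\mu/n_l)U_l\bigr)\quad(1\le l<T).$$

Apart from the change just computed, the depth of such a bead at $y_{k-1}$ is

$$\psi_i(k)-\bigl((t_{k-1}-a)^2-\omega(t_{k-1}-a)\bigr)+O(h^{-149}). \tag{16}$$

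The bracket is nonnegative. If the type is on, the bracket is zero for $a=a_i(k)$, and is at least $200W^2>\psi_i(k)+1$ for the other copies.

Hence, for $2\le k<T$, the beads captured at $y_{k-1}$ are exactly the nearest copies of the types that are on at time $k$. By (8) their mean is $y_k$. **Once the bead path reaches $y_1$, it runs through $y_2,\dots,y_{T-1}$.**

### 6.4 Starting and Stopping

**Starting.** Let $R$ be the reservoir bead at site $0$. No other reservoir is on at time 1, and $\pi_0(1)=1$. So the depth of $R$ at $y_0$ is $r_0^2=(1+o(1))\lambda^2/100$, while every other bead has depth at most $o(1)$ there.

The other beads making up $y_1$ have total mass $\mu_*=n_1-N/100\in[N/2,N]$. Their center of mass $\bar X$ has site $0$, and their average depth has the form $\bar\rho-\|\bar X-y\|^2$. By (13) and (16), this average is $o(1)$ at $y_0$ and at most $-\lambda^2/50+o(1)$ at $y_1,\dots,y_{T-1}$.

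Add a coordinate $\mathbf e$, the *height*, which is zero for the existing beads. Let $\xi_j=(2/3)^jh$, and let $j_1$ be the first index with $\xi_{j_1}\le r_0/2$. Put the seed at $y_0+\xi_0\mathbf e$. For $1\le j\le j_1$ put a bead at $y_0+\xi_j\mathbf e$, with mass $10^j$ and $\rho=\xi_j^2$. None of these *starting beads*, the seed included, is captured at height zero. Their total mass is $O((h/r_0)^6)\le h^{0.1}$.

Run the procedure with the starting beads alone. At height $\xi>0$ it captures those with $\xi_j>\xi/2$. The mean height of beads $0,\dots,j$ lies between $\xi_j$ and $\xi_j\sum_{i\ge0}0.15^i<2\xi_{j+1}$. So each step captures a new bead until all are captured. The heights stay above $r_0/3$, and there is a first point $y_*$ with height below $r_0$.

Add a bead $Z$ of mass $\mu_*$. Choose its center $X_*$ so that $Z$, $R$, and the starting beads captured at $y_*$ have center of mass $y_1$. Then $X_*$ has site $0$ and negative height, and $\|X_*-\bar X\|=O(h^{-0.8})$. Choose its parameter so that its depth vanishes at $y_0+r_0\mathbf e$. This parameter is $o(h^2)$.

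At a point $y_0+\xi\mathbf e$ with $\xi>r_0/3$, the beads $R$ and $Z$ are captured exactly when $\xi<r_0$, and no other bead of Section 6.3 is captured. The path therefore reaches $y_*$ and then $y_1$.

The depth of $Z$ differs from $\bar\rho-\|\bar X-y\|^2$ by an affine function. This function is independent of the first coordinate, has gradient $O(h^{-0.8})$, and equals $r_0^2+o(1)$ at $y_0+r_0\mathbf e$. At $y_1,\dots,y_{T-1}$ the depth of $Z$ is thus at most $-\lambda^2/50+r_0^2+O(h^{0.2})<0$. So $Z$ does not disturb the rest of the path.

**Stopping.** Let $k_*=T+1-T_1$. Then $t_{k_*}$ is an integer, and it is at least $h^{6-26\varepsilon-o(1)}$ by (5). Add a last coordinate $\mathbf e'$ and a last bead, with center $y_{k_*}+(h/4)\mathbf e'$, mass $\lfloor h^2/40\rfloor$ and $\rho=h^2/4$. The hypothesis of Lemma 1 holds, and we obtain an image with $h^{o(1)}$ bands.

The last bead is captured at $y_{k_*}$ or earlier. The other beads captured at any point have mass $o(h^2)$. The step that first captures the last bead therefore ends within $o(h)$ of its center, where $\mathcal F$ is of order $h^4$.

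The other beads contribute only $o(h^4)$ to $\mathcal F$ at any point of the path. By (2), the final point also captures the last bead, and so it lies within $o(h)$ of its center. The drift is thus $t_{k_*}/2+o(h)$.

By (3) and the Cauchy–Schwarz inequality, the path has at least $h^{10-52\varepsilon-o(1)}$ moves.

The band $\mathbf e'$ of the output equals $(1/4+o(1))h$. If we set this band to zero on the pixels of the last bead, it vanishes on the whole image and hence in the output. These pixels are at distance at least $t_{k_*}/2-h$ from the start.

Finally, let $\varepsilon$ tend to zero sufficiently slowly with $h$. Theorem 1 supplies the matching upper bounds, and Theorem 3 follows. ∎

### 6.5 Discussion

The convergence arguments of [3] and [7] charge each step to the increase of the density. Theorem 3 shows that, for the spatial motion on multispectral images, no other argument can improve the resulting bounds by a power of $h$.

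Several of the tools are borrowed. The use of nonnegative factorizations of slack matrices goes back to Yannakakis [10]. Repeated folding is the device of Ben-Tal and Nemirovski [2]. Hrubeš [6] gave short factorizations of $(i-j)^2$ and related nonnegative rank to formula size, and Lemmas 4 and 5 adapt these ideas. Running a circuit in a symmetric threshold network with geometrically decreasing weights is also known, see [9]. The additional difficulty here is that the right factors become coordinates of the path. They must move slowly, and their own motion must be factorized in turn.

The images of Theorem 3 have unrestricted real values, and one band grows linearly across the image. The number of moves concerns a single path, not the average over pixels measured in [3]. Theorem 1 does not count iterations that change only the range part.

## 7 Conclusions

The mean shift filter with a spherical uniform window, run to convergence, is a local operator. Over real valued multispectral images its worst-case reach is $h^{6+o(1)}$ pixels, and its worst-case number of spatial moves is $h^{10+o(1)}$. For a fixed number of bands, in particular for gray level and color images, Theorems 1 and 2 place the worst-case drift between the orders $h^3$ and $h^6$. We have not closed that gap.
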